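# Instability without Symmetry: Linkage Clustering of Uniform Data on the Line Is Noise Sensitive

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk minimizing clustering algorithm is stable on large samples unless its risk has a tie, and for this reason stability is thought to say little about the number of clusters. We show that complete linkage, average linkage and Ward's method have an instability of a different kind. Take a Poisson sample of expected size $m$ from a density on the real line. Replace a fraction $\varepsilon$ of the points, and redraw the others inside grid cells of width $\varepsilon/m$. For every fixed $\varepsilon>0$, as $m\to\infty$, no cluster boundary inside an interval of constant positive density is reproduced. For a mixture of uniform distributions on $K$ disjoint compact intervals, the instability at each $k>K$ stays above a positive constant that does not depend on $\varepsilon$. If the intervals are well separated, $K$ is the largest stable number of clusters. The proof rests on two theorems about the dendrogram of a homogeneous Poisson process on the line. At every large height, its range of dependence is proportional to the size of its clusters. Its high levels are noise sensitive.

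## 1 Introduction

A common way to choose the number $k$ of clusters is to perturb the data, cluster them again, and keep a value of $k$ for which the result hardly changes. The hope is that an algorithm which has to split a true cluster will do so at an arbitrary place.

Ben-David et al. (2006) showed that this hope is unfounded for algorithms that minimize a risk. If the minimizer is unique, such an algorithm is stable whether or not $k$ is sensible. For example, $k$-means is stable for every $k$ on the uniform distribution over an interval. They closed by asking what happens for other clustering paradigms, and why stability succeeds in practice. Later theory has mostly stayed with $k$-means. It treats ties on finite supports (Ben-David et al., 2007), changes of few points (Rakhlin and Caponnetto, 2006), the rate at which instability vanishes (Shamir and Tishby, 2010), and random initialization (Bubeck et al., 2012). See von Luxburg (2010) for a survey.

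The experiments of Ben-Hur et al. (2002), however, used average linkage. Levine and Domany (2001) observed in simulations that average linkage finds no nontrivial stable solution in a single cluster. Hartigan (1981, 1985) argued that complete and average linkage fail to recover high density regions, and both are known to be discontinuous on specially chosen inputs (Carlsson and Mémoli, 2010). These findings do not tell us whether a small perturbation of a large random sample reaches the top of the dendrogram.

In this paper we prove that it does, for complete linkage, average linkage and Ward's method, wherever a density on the line is constant and positive. The perturbation replaces a fraction $\varepsilon$ of the points and moves the others by at most $\varepsilon/m$. For mixtures of $K$ uniform distributions on disjoint compact intervals, every $k>K$ is unstable, whatever the weights and lengths. The lower bound holds at all large sample sizes and *does not depend on $\varepsilon$*. If the intervals are well separated, $k=K$ is stable. So stability finds the number of clusters on the one-dimensional examples that were used to discredit it.

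This is much stronger than a failure to converge. An algorithm that breaks a tie by a majority vote does not converge either, but replacing a small fraction of the votes rarely changes its output. Ben-David et al. distinguish instability caused by ties from sampling error that fades as the sample grows. Here we meet a third kind, in which a deterministic algorithm amplifies microscopic changes until its boundaries are drawn afresh. This is noise sensitivity in the sense of Benjamini et al. (1999).

The main difficulty is that the number of scales in a dendrogram grows with the sample, so we cannot afford to lose a constant factor per scale. We follow influence along monotone chains of merges, an idea taken from the descending chains of Häggström and Meester (1996) and Daley and Last (2005). We show that long chains would force the cluster boundaries into an arithmetic progression, which independence at lower heights forbids. For noise sensitivity we adapt the reduction to additive functionals from Tsirelson's theory of noises (Tsirelson, 2004). The new ingredient is that, with probability at least one half, a short piece of the data can affect the boundaries around it in only boundedly many ways.

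Our results are limited to the line and to regions of constant density. We use Poisson sample sizes, and our proof needs both parts of the perturbation.

Section 2 gives the definitions and Section 3 the deterministic facts about linkage. Section 4 bounds the range of dependence, and Section 5 proves noise sensitivity. Section 6 draws the consequences for the number of clusters.

## 2 Definitions

Let $P$ be a distribution on $\mathbb R$ with density $f$. A *sample* $S$ of expected size $m$ is a Poisson process of intensity $mf$. We write $n_A$ and $\mu_A$ for the size and the mean of a finite set $A$.

**Definition 1 (Linkage algorithms).** *Start from singletons and repeatedly merge the two clusters $A,B$ that minimize $\lambda(A,B)$. For complete linkage, average linkage and Ward's method, respectively, $\lambda(A,B)$ is*

$$\max_{x\in A,\,y\in B}|x-y|,\qquad \frac{2}{n_An_B}\sum_{x\in A,\,y\in B}|x-y|,\qquad \big(16\,\mathrm{cost}(A,B)\big)^{1/3},$$

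*where $\mathrm{cost}(A,B)=\frac{n_An_B}{n_A+n_B}(\mu_A-\mu_B)^2$. The value of $\lambda$ is the* height *of the merge. The algorithm $A_k$ stops when at most $k$ clusters remain, and assigns each $x\in\mathbb R$ to the cluster of its nearest sample point.*

The constants and the cube root do not change the order of the merges. Neither does a rescaling of the data. Every statement below applies to each of the three algorithms.

**Definition 2 (Perturbed sample).** *Let $0<\varepsilon\le1$. To obtain $S^\varepsilon$ from $S$, delete each point independently with probability $\varepsilon$ and add an independent sample of expected size $\varepsilon m$. Then redraw each point independently from $P$ conditioned on the cell of the grid $(\varepsilon/m)\mathbb Z$ that contains it.*

The samples $S$ and $S^\varepsilon$ have the same law, and for $\varepsilon=1$ they are independent.

**Definition 3 (Stability).** *The Hamming distance $d_P(\mathcal C,\mathcal D)$ is the probability that two independent points from $P$ share a cluster in exactly one of $\mathcal C,\mathcal D$. We put*

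$$\mathit{stab}_\varepsilon(A,P,m)=\mathbb E\,d_P\big(A(S),A(S^\varepsilon)\big).$$

Small values mean stability. For $\varepsilon=1$ this is the definition of Ben-David et al. (2006), with Poisson sample sizes.

The letters $c,C$ denote positive constants that may change from line to line. In Sections 3 to 5, asymptotic notation refers to a height $t\to\infty$.

## 3 Linkage algorithms on the line

A *configuration* is a finite set $\omega\subset\mathbb R$, and a *run* is a set of consecutive points of it. We consider only *generic* configurations, in which two pairs of adjacent runs with different unions have different values of $\lambda$. Samples are almost surely generic. Indeed, $\lambda$ or $\lambda^3$ is a polynomial in the ordered points which involves both extreme points of the union and no point outside it.

Only adjacent clusters are merged, so clusters are runs. This is clear for complete and average linkage. For Ward's method (see also Großwendt et al., 2019), $\mathrm{cost}(A,B)\ge r^2$ means $|\mu_A-\mu_B|\ge r(1/n_A+1/n_B)^{1/2}$. If this holds for all adjacent clusters, then by summing it holds strictly for all other pairs.

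For adjacent runs $A<B$, the value $\lambda(A,B)$ increases when $A$ is extended to the left or $B$ to the right. Hence successive merges have increasing heights. Let $\Pi_t(\omega)$ be the partition after all merges of height less than $t$. Adjacent clusters of $\Pi_t$ have $\lambda\ge t$, with equality exactly when they are merged at height $t$. A *cut* is the leftmost point of a cluster other than the first, and $Z_t(\omega)$ is the set of cuts of $\Pi_t(\omega)$.

The following property is well known (Ackerman et al., 2010).

**Lemma 4 (Heredity).** *If a run $U$ is a union of clusters of $\Pi_t(\omega)$, then $\Pi_s(U)$ is the restriction of $\Pi_s(\omega)$ to $U$ for all $s\le t$.*

*Proof.* Below height $t$ no merge crosses an end of $U$. Each merge inside $U$ is, when it occurs, the cheapest one available inside $U$. □

**Definition 5 (Regularity).** *Put $\sigma=t^{0.6}$. A set $\omega$ is $t$-*regular *on an interval $I$ if $\big|\#(\omega\cap J)-|J|\big|\le\sigma$ for every interval $J\subset I$ with $|J|\le200t$.*

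Let $\varphi(a,b)=a+b$ for complete and average linkage, and $\varphi(a,b)=(4ab(a+b))^{1/3}$ for Ward's method. In each case $\varphi$ is symmetric and homogeneous of degree one, has positive partial derivatives, and is at most $a+b$.

**Lemma 6 (Cluster sizes).** *Let $\omega\subset I$ be $t$-regular on $I$, with $t$ large.*

1. *Adjacent runs of diameters $a,b\le50t$ have $\lambda\le a+b+o(t)$. If also $a,b\ge\delta t$, then $\lambda=\varphi(a,b)+O_\delta(\sigma)$.*
2. *Each cluster of $\Pi_t(\omega)$ has diameter at most $30t$, and at least $ct$ unless it is the only cluster.*

*Proof.* Gaps between consecutive points are at most $\sigma$. A run $A$ of diameter $a$ has $a+O(\sigma)$ points. Integrating the counting function gives $\sum_{x\in A}(x-\min A)=a^2/2+O(a\sigma)$, so $\mu_A$ is within $O(\sigma)$ of the midpoint of $A$. Thus $\lambda=a+b+O(\sigma)$ for complete and average linkage, and $\lambda^3=\varphi(a,b)^3+O(\sigma t^2)$ for Ward's method. This proves part 1.

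For complete and average linkage, the upper bound in part 2 follows by induction on the merges. For the lower bound, let $e=O(\sigma)$ bound both the gaps and the error in $\lambda$. Take $A\in\Pi_t(\omega)$, say with a neighbor on its right, and put $a=\max(\operatorname{diam}A,e)$. Follow the cluster $B$ that contains the first point to the right of $A$.

Suppose that $B$ absorbs its right neighbor $B'$ below height $t$. Comparison with the left neighbor of $B$, which lies in $A$, gives $\operatorname{diam}B'\le3a$. Comparison with the right neighbor $B''$ of $B'$, if there is one, gives $\operatorname{diam}B''\ge\operatorname{diam}B-2a$. So if $\operatorname{diam}B>5a$, this absorption is the last one. Hence $B$ never exceeds diameter $13a$, and $t\le15a$.

For Ward's method, call a cluster large if its diameter is at least $2t$. Two large clusters are not merged below height $t$. Suppose that a cluster $G$ of diameter at least $20t$ absorbs its right neighbor $B$, which is then not large. If $B$ has a right neighbor $B'$, then

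$$\tfrac12n_B(9t)^2\le\mathrm{cost}(G,B)\le\mathrm{cost}(B,B')\le n_B\operatorname{diam}(B\cup B')^2 .$$

So $B'$ is large, and $G$ absorbs nothing more on that side. A cluster that first reaches diameter $20t$ has diameter at most $22t+\sigma$, and therefore never exceeds $26t+3\sigma$. The lower bound follows from $t^3\le4ab(a+b)+o(t^3)$ with $a,b\le30t$. □

We now describe how data outside a run can influence the merges inside it.

**Definition 7 (Chains and barriers).** *A* rightward $t$-chain *of $\omega$ is a possibly empty sequence of adjacent runs $B_1<\dots<B_r$, called* blocks*, with heights $s_1,\dots,s_r\le t$, such that*

$$B_i\in\Pi_{s_i}(\omega),\qquad s_i\le\lambda(B_i,B_{i+1})\le s_{i+1}.$$

*A* leftward *chain is the mirror image of this. A chain* crosses *an interval $J$ if its blocks cover $\omega\cap J$. A run $U$ is a $t$-*barrier *if it is not the disjoint union of three $t$-chains of the configuration $U$.*

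The *values* $\lambda(B_i,B_{i+1})$ of a chain are strictly monotone, by genericity. Consecutive blocks of a chain form a chain. Whether $U$ is a barrier depends on $U$ alone, and a $t$-barrier is an $s$-barrier for every $s\le t$.

**Lemma 8 (Fronts).** *Every run $U$ of $\omega$ splits into three possibly empty runs $U_-<U_0<U_+$ with the following properties. The run $U_0$ is a union of clusters of both $\Pi_t(U)$ and $\Pi_t(\omega)$. The run $U_-$ is the union of a rightward $t$-chain, $U_+$ is the union of a leftward $t$-chain, and these are chains of both $U$ and $\omega$.*

*Proof.* Run the algorithm on $U$ and on $\omega$ together, in order of height. We maintain a run $U_0$, initially $U$, that consists of clusters common to the two current partitions. A merge inside $U_0$ takes place in both. If at height $s$ either process merges the leftmost cluster of $U_0$ with its left neighbor, we move that cluster to $U_-$ as a block of height $s$. We treat the right end in the same way. By genericity, at most one such step occurs at each height.

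Let $B_i,B_{i+1}$ be successive blocks of $U_-$. At height $s_i$ the right neighbor $B'$ of $B_i$ is an initial part of $B_{i+1}$. At height $s_{i+1}$ one of the processes merges $B_{i+1}$ with a cluster $A\supset B_i$. Therefore

$$s_i\le\lambda(B_i,B')\le\lambda(B_i,B_{i+1})\le\lambda(A,B_{i+1})=s_{i+1}.\qquad\square$$

**Corollary 9.** *Let $U$ be a run of $\omega$.*

1. *If a $t$-chain of $\omega$ covers $U$, then $U_0$ is the union of a $t$-chain of $U$ with the same direction. In particular, no $t$-chain covers a $t$-barrier.*
2. *Between two $t$-barriers contained in $U$, the sets $Z_s(U)$ and $Z_s(\omega)$ agree for all $s\le t$.*

*Proof.* By heredity, the two dendrograms agree on $U_0$ up to height $t$. A block that meets $U_0$ lies in $U_0$, which gives part 1. By part 1, neither $U_-$ nor $U_+$ covers a barrier. So the points between the barriers lie in $U_0$. □

## 4 The range of dependence

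In this section and the next, $\omega$ is a Poisson process of rate one on $\mathbb R$. By the Chernoff bound, it is $t$-regular on a given interval of length at most $t^{10}$ with probability at least $1-\exp(-t^{0.1})$, for large $t$. We use regularity at finitely many heights proportional to $t$, and absorb the exceptional events into $o(1)$ terms.

Let $q(t,L)$ be the probability that $[0,L]$ contains no $t$-barrier. Let $\xi(t)$ be the least integer $L\ge t$ with $q(t,L)\le1/2$. Independence gives $q(t,L)\le2^{-\lfloor L/\xi(t)\rfloor}$. Cutting $[0,L]$ into pieces of length $r/2$, we get

$$\Pr[\text{some subinterval of }[0,L]\text{ of length }r\text{ contains no }t\text{-barrier}]\le\frac{4L}{r}\,2^{-r/(2\xi(t))}.\tag{1}$$

In the other direction, if $[0,L]$ contains no $t$-barrier, then some $t$-chain of $\omega\cap[0,L]$ crosses a subinterval of length $L/3$.

Call $z\in\omega$ an *$r$-local cut at height $t$* if both $(z-r,z)$ and $(z,z+r)$ contain a $t$-barrier and $z\in Z_t(\omega\cap(z-r,z+r))$. By Corollary 9, $z$ is then a cut of every longer run. Let $Z_t(\omega)$ be the set of points that are $r$-local cuts at height $t$ for some $r$.

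**Lemma 10 (No coincidences).** *For large $t$, the process $Z_t(\omega)$ is stationary with intensity at most $5/t$. Let $\mathcal A\subset\mathbb R^p$ be a Borel set of tuples whose entries are more than $3r$ apart. The probability that some tuple of $r$-local cuts at height $t$ lies in $\mathcal A$ is at most $(5/t)^p\operatorname{vol}(\mathcal A)$.*

*Proof.* An interval of length $t/2$ on which $\omega$ is $t$-regular contains at most two cuts, since three would enclose adjacent clusters with $\lambda<t$. Its expected number of cuts is therefore at most $2+o(1)$. The $r$-local cuts in intervals more than $2r$ apart are independent. So on $\mathcal A$ the expected number of tuples has density at most $(5/t)^p$. □

### 4.1 A nearly linear bound

We use the following fact. Given $M$ i.i.d. random lists of at most $R$ numbers each,

$$\Pr[\text{one entry from each list, in order, forms a strictly monotone sequence}]\le\frac{2R^M}{M!}.\tag{2}$$

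Indeed, there are at most $R^M$ selections, and each of the $M!$ strict orderings occurs equally often in expectation.

**Proposition 11.** $\xi(t)=O(t^{1.1})$.

*Proof.* *A crude bound.* Let $L=\lceil t^6\rceil$. If $[0,L]$ has no barrier, a chain crosses one of its six equal parts. Each part contains more than $t^4$ disjoint intervals of length $100t$. By Lemma 6, each crossed interval of this length contains two successive blocks. For such an interval, list the values of $\lambda$ on all pairs of adjacent runs inside it, and take the empty list if it has more than $101t$ points. By (2) with $R=(101t)^3$, we have $q(t,L)\to0$. Hence $\xi(t)\le\lceil t^6\rceil$ for large $t$.

*Shorter lists.* Fix large constants $a\le w$. The constants $C$ below do not depend on them. A *tile* is an interval $I$ of length $b=C(\xi(t/w)+w^4t)$. It is *good* if $\omega$ is regular on it at heights $t$, $t/a$ and $t/w$, and both of its outer thirds contain a $(t/w)$-barrier. For large $t$, a tile is good with probability at least $0.999$.

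We attach to a good tile a list of at most $R=Ca^3w$ numbers, determined by $\omega\cap I$, with the following property. Let $I'\supset I$ be a bounded interval on which $\omega$ is $t$-regular. Then every chain of $\omega\cap I'$ that has heights in $[t/a,t]$ and crosses $I$ has a value in the list.

Let $J$ be the middle third of $I$, and let $Z=Z_{t/w}(\omega\cap I)\cap J$. An interval of length $100t$ contains at most $Cw$ points of $Z$. A *candidate* is a run $U=\omega\cap[z,z')$, where $z,z'\in Z$ lie within $31t$ of the left and the right end of $J$, respectively. There are at most $Cw^2$ candidates. By Corollary 9, Lemma 6 and heredity, the dendrogram of $\omega\cap I'$ up to height $t$ restricts to that of some candidate.

Put $\Gamma(U)=Z_t(U)\cup\{z,z'\}$. By heredity, $\Gamma(U)\subset Z$. Also by heredity, two candidates have the same dendrogram up to height $t$ between any two common points of their sets $\Gamma$. For each pair of candidates, mark the first and the last common point, if there is one. This gives at most $Cw^4$ marks. So we can choose, by a translation invariant rule, an unmarked interval $V\subset J$ of length $100t$ at distance at least $31t$ from the ends of $J$.

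Every $\Gamma(U)$ meets $Z\cap V$. Two candidates with a common point in $V$ have common points on both sides of $V$, so their dendrograms agree on $V$. Thus at most $Cw$ different dendrograms occur on $V$. Each has at most $Ca$ clusters in $V$ at height $t/a$, and these form at most $Ca^3$ pairs of adjacent runs. List the values of $\lambda$ on all these pairs. A chain as above has two successive blocks in $V$, so the list has the required property.

*The recursion.* Take $L=C(\xi(t/a)+Rb)$, which is at most $t^7$ for large $t$. If $[0,L]$ has no $t$-barrier, a chain crosses a subinterval of length $L/3$. Split it into its blocks of height at most $t/a$ and the others. One of the two chains crosses one of the twelve equal parts of $[0,L]$.

For large $C$, with probability at least $0.9$ all twelve parts contain a $(t/a)$-barrier, which excludes the lower chain. Each part contains at least $100R$ disjoint tiles. By Markov's inequality, more than half of them are bad with probability at most $0.002$. Given which tiles are good, their lists are i.i.d. If at least half are good, (2) bounds the probability that the upper chain crosses this part by $2(e/50)^{50R}$. Altogether $q(t,L)<1/2$. Hence for large $t$,

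$$\xi(t)\le C\big(\xi(t/a)+a^3w\,\xi(t/w)+a^3w^5t\big).$$

Choose $a$ with $Ca^{-1.1}\le1/4$, and then $w$ with $Ca^3w^{-0.1}\le1/4$. The proposition follows by induction, starting from the crude bound on an interval $[t_1/w,t_1]$. □

### 4.2 The linear bound

Roughly speaking, the blocks of a chain grow in its direction. Two opposite chains over the same interval therefore leave very little freedom.

**Lemma 12 (Rigidity).** *Fix $\delta\in(0,1)$. Let a configuration $U\subset I$ be regular on $I$ at heights $t$ and $\delta t$. Suppose that a rightward and a leftward chain of $U$, with heights in $[\delta t,t]$, both cross an interval $J\subset I$ of length $Nt$, where $N$ and $t$ are large. Then $Z_{\delta t}(U)\cap J$ contains points $v_0<\dots<v_n$ such that, for some $h$,*

$$v_n-v_0\ge c_\delta Nt,\qquad v_{j+1}-v_j\le62t,\qquad v_j=v_0+jh+O_\delta(N^2\sigma).$$

*Proof.* From left to right, the heights of one chain increase and those of the other decrease. So on one half of $J$, one chain is nowhere higher than the other. By reflection we may assume that this is the rightward chain. Call its blocks fine and those of the other chain coarse. Each coarse block inside this half is a union of fine blocks.

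Define the length of a block as the distance from its first point to the first point after it. All lengths lie in $[c\delta t,31t]$. Let $x_i$ and $X_j$ be the fine and the coarse lengths, from left to right. The values of the chains are monotone, so Lemma 6 and the properties of $\varphi$ give

$$x_{i+2}\ge x_i-O_\delta(\sigma),\qquad X_{j+2}\le X_j+O_\delta(\sigma).$$

Group the coarse blocks into successive disjoint pairs, of total lengths $Y_1,Y_2,\dots$. Then $Y_{j+1}\le Y_j+O_\delta(\sigma)$. The *type* of a pair is the number of its fine blocks together with the parity of the index of the first one. There are $O_\delta(1)$ types and at least $cN$ pairs. So two pairs $j<j'$ with $j'-j\ge c_\delta N$ have the same type.

Comparing their fine blocks one by one gives $Y_{j'}\ge Y_j-O_\delta(N\sigma)$. Hence all of $Y_j,\dots,Y_{j'}$ equal $Y_j+O_\delta(N\sigma)$. The first points of these pairs are the required points. □

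**Theorem 13 (Linear range of dependence).** *There is a constant $C$ such that $\xi(t)\le Ct$ for all large $t$.*

*Proof.* Suppose not. The ratio $\xi(t)/t$ is bounded on bounded subsets of some half line $[t_1,\infty)$. So there is a sequence $t\to\infty$ along which $\xi(t)/t\to\infty$ and $\xi(s)/s\le2\xi(t)/t$ for $t_1\le s\le t$. Put $L=\xi(t)-1$. Then $q(t,L)>1/2$, and $\xi(\delta t)\le3\delta L$ eventually, for each fixed $\delta\le 1$. Proposition 11 gives $(L/t)^2\sigma=O(t^{0.8})=o(t)$.

*Claim.* Fix $\eta>0$. With probability tending to one, there is no interval $I\subset[0,L]$ such that two opposite $t$-chains of $\omega\cap I$ cross a common subinterval of $I$ of length $\eta L$.

To prove this, fix $\alpha>0$. By (1), we can choose $\delta$ so that with probability at least $1-\alpha$ every subinterval of $[0,L]$ of length $\eta L/4$ contains a $\delta t$-barrier. On this event, remove from two opposite chains all blocks of height at most $\delta t$. By Corollary 9, the remaining chains still cross the middle half of the common subinterval. Lemma 12 gives cuts $v_0<\dots<v_n$ that lie within $\rho=o(t)$ of an arithmetic progression and span a length of at least $10g$, where $g=c_{\delta,\eta}L$.

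Choose $x\in g\mathbb Z$ with $[x-g,x+3g]\subset[v_0,v_n]$. Choose $v_i\in[x,x+62t]$ and $v_j\in[x+g,x+g+62t]$. Then $v_{2j-i}$ exists and lies within $4\rho$ of $2v_j-v_i$. There are boundedly many choices of $x$. So the triple $(v_i,v_j,v_{2j-i})$ lies in a deterministic set of volume $O(t^2\rho)=o(t^3)$, whose tuples have entries more than $3g/4$ apart.

By (1) again, choose $\delta'\le\delta$ so that with probability at least $1-\alpha$ every subinterval of length $g/4$ contains a $\delta't$-barrier. The three points are then $(g/4)$-local cuts at height $\delta't$. By Lemma 10, such a triple exists with probability $o(1)$. As $\alpha$ was arbitrary, the claim follows.

Now split $[0,L]$ into equal intervals $I_1,\dots,I_{60}$. Let $E_j$ be the event that the points in the first two thirds of $I_j$ are covered by two rightward $t$-chains of $\omega\cap I_j$. These events are independent. If both $E_j$ and its mirror image occ, then two opposite chains cross a common interval of length $|I_j|/9$. The two events have equal probability, so the claim gives $\Pr[E_j]\le1/2+o(1)$.

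Suppose that a rightward $t$-chain of $\omega\cap[0,L]$ crosses $I_j$, and apply Lemma 8 to $U=\omega\cap I_j$. The part $U_+$ is a leftward chain of $\omega\cap[0,L]$. By the claim it lies in the last third of $I_j$, except with probability $o(1)$. Both $U_-$ and $U_0$ are rightward chains of $U$, so $E_j$ occurs. Leftward chains are treated in the same way.

If $[0,L]$ has no barrier, some chain crosses 18 consecutive intervals $I_j$. Thus $q(t,L)\le120\cdot2^{-18}+o(1)$, a contradiction. □

For large $t$ there are almost surely barriers arbitrarily far out in both directions. So on bounded sets, $Z_t(\omega)$ agrees with the cuts of all sufficiently long runs. Hence heredity applies to it. With probability $1-o(1)$, so do the bounds of Lemma 6 within distance $O(t)$ of a given point.

## 5 Noise sensitivity

Write $Z_t=Z_t(\omega)$, and let $\|\cdot\|$ be the $L^2$ norm. Fix $\gamma>0$ and $\varepsilon\in(0,1]$. Let $\omega^\varepsilon$ be the perturbation of Definition 2 for rate one, with cells of width $\gamma$.

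**Definition 14 (Observable).** *An* observable *is a family $F=f_t(Z_t)$ with values in $[0,1]$ such that, for some constant $N$, the value $f_t(Z)$ depends only on $Z\cap[-Nt,Nt]$ and $|f_t(Z+x)-f_t(Z)|\le N|x|/t$.*

We need two properties of linkage. The first is that the cuts at one height essentially determine the later ones.

**Lemma 15 (Cuts determine the future).** *If $F$ is an observable, $\delta>0$ is fixed and $\delta t\le s\le t$, then $\|F-\mathbb E[F\mid Z_s]\|\to0$.*

*Proof.* Fix $\alpha>0$. By Theorem 13, for large $N'$ both $(-N't,-Nt)$ and $(Nt,N't)$ contain $t$-barriers with probability at least $1-\alpha$. Let $z$ be the last point of $Z_s$ before $-N't$, and $z'$ the first after $N't$. We can then compute $F$ from the run $U=\omega\cap[z,z')$, whose clusters at height $s$ are delimited by $Z_s$.

Between heights $s$ and $t$, the algorithm on $U$ compares the values of $\lambda$ on current adjacent pairs with each other and with $t$. Each value is $\varphi(z_2-z_1,z_3-z_2)+o(t)$, where $z_1<z_2<z_3$ are the points of $Z_s$ that delimit the pair. Replacing $\lambda$ by this expression can change a comparison only if the two sides differ by $o(t)$.

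A comparison involves $p\le6$ distinct cuts, at least $c\delta t$ apart. The rightmost one appears on one side only, with derivative bounded below. So the exceptional tuples have volume $o(t^p)$. By (1) and Theorem 13, for small $\delta'$ all these cuts are $(c\delta t/4)$-local at height $\delta't$ with probability at least $1-\alpha$. Lemma 10 now shows that $F$ equals a function of $Z_s$ with probability at least $1-2\alpha-o(1)$. □

The second property is that a short window has few possible effects.

**Lemma 16 (Compression).** *There are constants $M,R\in\mathbb N$ with the following property. Let $W$ be an interval of large length $\ell$, and $Q$ the concentric interval of length $M\ell$. There are an event $G_W$ of probability at least $1/2$ and a pair $(z,z')$, both determined by $\omega\cap Q$, such that on $G_W$:*

1. *$z,z'$ are consecutive points of $Z_{200\ell}$, and $W\subset(z,z')\subset Q$;*
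2. *$(z,z')$ belongs to a list of at most $R$ pairs determined by $\omega\cap(Q\setminus W)$.*

*Proof.* Put $s=200\ell$. Let $W^+$ and $J$ be the neighborhoods of $W$ of radii $\ell$ and $32s$. Let $G_W$ be the event that the following hold.

- Both components of $Q\setminus J$ contain an $s$-barrier, and $\omega$ is $s$-regular on $Q$.
- $Z_s$ does not meet $W^+$.
- Every subinterval of $Q$ of length $\ell$ contains a $\delta\ell$-barrier.
- $J\setminus W^+$ contains at most $\sqrt R$ points that are $\ell$-local cuts at height $\delta\ell$.

The second condition fails with probability at most $15/200$. Choosing $M$, $\delta$ and $R$ in this order, each of the others fails with probability at most $0.1$, by Theorem 13 and Lemma 10.

Under the first condition, $Z_s\cap J$ is determined by $\omega\cap Q$. On $G_W$, the cuts on either side of $W$ lie in $J\setminus W^+$ and are $\ell$-local at height $\delta\ell$. The set of such local cuts does not depend on $\omega\cap W$. □

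**Theorem 17 (Noise sensitivity).** *For every observable $F$ and all fixed $\gamma$ and $\varepsilon$,*

$$\operatorname{Cov}\big(F(\omega),F(\omega^\varepsilon)\big)\to0\qquad\text{as }t\to\infty.$$

*Proof.* Fix $D$. Let $\Lambda$ be the orthogonal projection onto the closed span of the polynomials of degree at most $D$ in the cell counts. Given both sequences of counts, $\omega$ and $\omega^\varepsilon$ are independent. Thinning and replenishing multiplies a product of Charlier polynomials of total degree $n$ by $(1-\varepsilon)^n$. Hence the covariance lies between $0$ and $\|\Lambda F-\mathbb EF\|^2+(1-\varepsilon)^D$. It suffices to show that $\|\Lambda F-\mathbb EF\|\to0$.

We use two standard inequalities. By hypercontractivity, a polynomial $g$ of degree at most $D$ in i.i.d. Poisson($\gamma$) variables has $\|g\|_4\le C(D,\gamma)\|g\|$ (Mossel et al., 2010, Section 3). Applying Hölder's inequality to $\|\Lambda u\|^2=\mathbb E[u\,\Lambda u]$ gives

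$$\|\Lambda u\|\le C\Pr[u\ne0]^{1/4}\,\|u\|.\tag{3}$$

Next, let $X_i$ be independent with medians $\operatorname{med}_i$, and let $r>0$. The concentration inequality of Esseen (1968), combined with weak symmetrization, states that for an absolute constant $C_0$,

$$\sup_x\Pr\Big[\Big|\sum_iX_i-x\Big|\le r\Big]\le C_0\,r\Big(\sum_i\mathbb E\min\big((X_i-\operatorname{med}_i)^2,r^2\big)\Big)^{-1/2}.\tag{4}$$

Choose $T\in[t,2t)$ with $T/\gamma$ a power of two. The dyadic intervals of *generation* $n$ are those of the grid $2^{-n}T\mathbb Z$. For fixed $n$ and large $t$ they are unions of cells. We identify them across different $t$ by scaling. Let $F=\sum_{\mathcal S}F_{\mathcal S}$ be the Hoeffding decomposition, indexed by finite sets of cells.

Fix a dyadic interval $I$, and let $\mathcal O$ be the $\sigma$-field of $\omega\setminus I$. For dyadic $b\subset I$ put

$$h_b=\Delta_bF=\mathbb E[F\mid\mathcal O,\omega\cap b]-\mathbb E[F\mid\mathcal O].$$

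The operator $\Delta_b$ keeps the terms with $\emptyset\ne\mathcal S\cap I\subset b$, and commutes with $\Lambda$. In Steps 1 to 3 we prove

$$\lim_{n\to\infty}\ \limsup_{t\to\infty}\sum_{b\subset I\text{ of generation }n}\|\Lambda h_b\|^2=0.\tag{5}$$

We may pass to a subsequence of $t$ along which $\|h_b\|$ converges for all $b$ and $I$.

*Step 1: each term is small.* Translate $b$ and $I$ together by $0,|b|,\dots,(j-1)|b|$, where $j|b|\le|I|/4$. The families of sets $\mathcal S$ kept by the resulting projections are disjoint. This is because, of any two translates of $b$, one lies in the translate of $I$ that belongs to the other. So one of these projections of $F$ has norm at most $j^{-1/2}$. By stationarity and Definition 14, that norm differs from $\|h_b\|$ by at most $Nj|b|/t$. Taking $j=\lfloor2^{2n/3}\rfloor$, we get for large generations $n$

$$\|h_b\|\le C2^{-n/3}.\tag{6}$$

*Step 2: sums over windows are nearly determined by their compressions.* The limit $\nu_n=\lim_t\sum_b\|h_b\|^2$, summed over generation $n$, is at most one and is nonincreasing in $n$. Given $\alpha>0$, choose $n_1$ with $\nu_{n_1}-\nu_n\le\alpha$ for all $n\ge n_1$. We will choose $n_2>n_1$ and then $\eta>0$, and finally let $n>n_2$ grow. The letters $B$, $W$, $b$ denote subintervals of $I$ of generations $n_1$, $n_2$, $n$. Put $H_W=\sum_{b\subset W}h_b$.

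Call $W$ *inner* if its interval $Q$ from Lemma 16 lies within a single $B$. At most $(M+1)2^{n_1}$ windows are not inner, and $\|H_W\|\le\|h_W\|$. By (6), we can choose $n_2$ so that these windows contribute at most $\alpha$ to $\sum_W\|H_W\|^2$, and so that $s=200|W|\le t$.

Let $Y_W$ be the pair $(z,z')$ on $G_W$, and let it be $\omega\cap W$ otherwise, recording which case occurs. Divide the inner windows into $M$ classes by their position modulo $M$. Within a class the intervals $Q$ are disjoint. Fix a class and an interval $B$, and select the windows of this class in $B$. Let $\mathcal G$ be generated by their variables $Y_W$ and by the data outside them.

*The set $Z_s$ is $\mathcal G$-measurable.* Indeed, each window whose data are hidden lies between two known consecutive cuts. On each remaining interval or half line all data are known, and heredity determines the cuts there.

By Lemma 15, $F$ is within $o(1)$ of a $\mathcal G$-measurable function. The selected $Y_W$ depend only on $\omega\cap B$, so integrating out $\omega\cap(I\setminus B)$ preserves $\mathcal G$-measurability. Hence $\|h_B-\mathbb E[h_B\mid\mathcal G]\|\to0$.

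Given the data outside the selected windows, the pairs $(\omega\cap W,Y_W)$ are independent. So $\hat H_W=\mathbb E[H_W\mid\mathcal G]$ is a function of $Y_W$ and $\omega\setminus W$, and the errors $H_W-\hat H_W$ are orthogonal. For the windows that are not selected, $H_W$ is $\mathcal G$-measurable. Therefore

$$\sum_{W\text{ selected}}\|H_W-\hat H_W\|^2\le\Big\|h_B-\sum_{b\subset B}h_b\Big\|^2+o(1).$$

The right-hand sides add up over $B$ to $\nu_{n_1}-\nu_n+o(1)$. Summing over the classes as well,

$$\sum_{W\text{ inner}}\|H_W-\hat H_W\|^2\le M\alpha+o(1).\tag{7}$$

*Step 3: a sum of small terms cannot be compressed.* Given $\mathcal O$, the $h_b$ are independent with mean zero. Let $\operatorname{med}_b$ be a conditional median, so that $\|h_b-\operatorname{med}_b\|^2\le2\|h_b\|^2$. Choose $\eta$ so that $\eta^2$ times the number of windows is at most $\alpha$, and put

$$v_W=\sum_{b\subset W}\mathbb E\big[\min\big((h_b-\operatorname{med}_b)^2,\eta^2\big)\,\big|\,\mathcal O\big].$$

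Let $W$ be inner, and put $r=\sqrt{v_W}/(4C_0R)$. Given $\omega\setminus W$, the variable $H_W$ has the same law as given $\mathcal O$, and $\hat H_W$ takes at most $R$ values on $G_W$. If $r\ge\eta$, then (4) gives

$$\Pr\big[G_W,\ |H_W-\hat H_W|\le r\ \big|\ \mathcal O\big]\le1/4 .$$

Since $\Pr[G_W\mid\mathcal O]\ge1/2$, it follows that $\mathbb E[(H_W-\hat H_W)^2\mid\mathcal O]\ge r^2/4$. So whether or not $r\ge\eta$,

$$v_W\le C\big(\mathbb E[(H_W-\hat H_W)^2\mid\mathcal O]+\eta^2\big).$$

For the other windows, $\mathbb Ev_W\le2\|H_W\|^2$. With (7) we obtain $\sum_W\mathbb Ev_W\le C\alpha+o(1)$, where $C$ depends only on $M$, $R$ and $C_0$.

Write $h_b-\operatorname{med}_b=u_b+u_b'$, where $u_b$ keeps the values of modulus at most $\eta$. Then $\sum_b\|u_b\|^2\le C\alpha+o(1)$. Also $\sum_b\|u_b'\|^2\le2$, and (6) gives $\Pr[u_b'\ne0]\le C2^{-2n/3}/\eta^2$. Since $\Delta_b\operatorname{med}_b=0$, we have $\Lambda h_b=\Delta_b\Lambda(u_b+u_b')$. By (3),

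$$\sum_b\|\Lambda h_b\|^2\le C\alpha+C2^{-n/3}/\eta+o(1).$$

Letting $t\to\infty$, then $n\to\infty$, then $\alpha\to0$ proves (5).

*Step 4: all low degree terms vanish.* Fix $\alpha>0$. By Theorem 13 and Corollary 9, there is a union $\Omega$ of boundedly many intervals of generation zero with $\sum_{\mathcal S\not\subset\Omega}\|F_{\mathcal S}\|^2\le\alpha$. Using (5), choose generations $0=g_0<g_1<\dots<g_D$ as follows. For each $j<D$, the sum of $\|\Lambda h_b\|^2$ over all $I\subset\Omega$ of generation $g_j$ and all $b\subset I$ of generation $g_{j+1}$ is at most $\alpha+o(1)$.

Let $\mathcal S\subset\Omega$ have between $1$ and $D$ cells. The number of intervals of generation $g_j$ that it meets is nondecreasing in $j$ and lies in $\{1,\dots,D\}$. So it is the same for two successive values of $j$, and $\Lambda F_{\mathcal S}$ is counted in one of these sums. Larger sets have $\Lambda F_{\mathcal S}=0$. Thus $\|\Lambda F-\mathbb EF\|^2\le(D+1)\alpha+o(1)$. □

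## 6 Stability and the number of clusters

We return to samples from $P$. The cuts of $A_k(S)$ are those of its partition of $S$.

**Theorem 18 (No boundary is reproduced).** *Let the density of $P$ equal a constant $f_0>0$ on an open interval, and let $J$ be a compact subinterval. For every $k$ and $\alpha>0$ there is $\theta>0$ such that, for every $\varepsilon\in(0,1]$,*

$$\limsup_{m\to\infty}\ \Pr\big[\text{a cut of }A_k(S)\text{ in }J\text{ is within }\theta\text{ of a cut of }A_k(S^\varepsilon)\big]\le\alpha .$$

*Proof.* Choose compact intervals $J\subset J'\subset J''$ in the region of constant density, each inside the interior of the next. Multiply all coordinates by $mf_0$. On the image of $J''$, the pair $(S,S^\varepsilon)$ then coincides for large $m$ with a pair $(\omega,\omega^\varepsilon)$ of cell width $\gamma=\varepsilon f_0$.

Put $t=\delta mf_0$. By Theorem 13, for small $\delta$ both samples have $t$-barriers in both components of $J''\setminus J'$, with probability at least $1-\alpha/2$. On $J'$ their cuts at height $t$ are then $Z_t(\omega)$ and $Z_t(\omega^\varepsilon)$. By Lemma 6, if $\delta$ is small enough, each has more than $k$ cuts there, except with probability $o(1)$. So these sets contain all cuts of $A_k(S)$ and $A_k(S^\varepsilon)$ in $J'$. The choice of $\delta$ involves only the law of one sample, so it does not depend on $\varepsilon$.

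Measure distances in the original units again. For small $\theta$, cover $J$ by at most $2|J|/\theta$ intervals $V$ of length $\theta$. Let $F_V$ be $2-\operatorname{dist}(V,Z_t)/\theta$, truncated to $[0,1]$. This is an observable, and $\mathbb EF_V\le25\theta/\delta$ by Lemma 10. A pair of cuts as in the statement forces $F_V(\omega)F_V(\omega^\varepsilon)=1$ for some $V$. By Theorem 17, the upper limit of the probability of this is at most $(2|J|/\theta)(25\theta/\delta)^2$. This is below $\alpha/2$ for small $\theta$. □

**Theorem 19 (Stability finds the number of clusters).** *Let $P$ be a mixture, with positive weights, of the uniform distributions on $K\ge1$ disjoint compact intervals.*

1. *For each $k>K$ there is $c(P,k)>0$ such that, for every $\varepsilon\in(0,1]$,*
$$\liminf_{m\to\infty}\mathit{stab}_\varepsilon(A_k,P,m)\ge c(P,k).$$
2. *Let $\ell$ be the largest length and $w$ the smallest weight. If all gaps between the intervals exceed $\ell/\sqrt w$, then $\mathit{stab}_\varepsilon(A_K,P,m)\to0$ for every $\varepsilon\in(0,1]$.*

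*Proof.* If $K\ge2$, let $g$ be the smallest gap. Until the first merge across a gap, the sample of each interval evolves as it would on its own. For Ward's method, let this first merge join $A$ and $B$, with $n_A\le n_B$. If $A$ has a neighbor $A'$ in its own interval, then

$$n_Ag^2/2\le\mathrm{cost}(A,B)\le\mathrm{cost}(A,A')\le n_A\operatorname{diam}(A\cup A')^2.\tag{8}$$

*Part 1.* Run the algorithm on $mS$ up to height $\delta m$. When an interval of density $f_j$ is rescaled to rate one, this height becomes $\delta mf_j$, or $\delta mf_j^{2/3}$ for Ward's method. By Lemma 6, with probability $1-o(1)$ each interval on its own ends with clusters of diameter between $c\delta$ and $C\delta$, in the original units.

Fix $\delta$ small. Then no merge crosses a gap below this height. For Ward's method this follows from (8), and for the other two from $\delta<g$. Moreover, more than $k$ clusters remain.

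Since $k>K$, the clustering $A_k(S)$ separates two consecutive sample points of the same interval. The corresponding cut $z$ is at distance at least $c\delta$ from both ends of that interval. Apply Theorem 18 to each of the $K$ shortened intervals with $\alpha=1/(2K)$. We get $\theta\in(0,c\delta)$, independent of $\varepsilon$, such that with probability at least $1/2-o(1)$ no cut of $A_k(S^\varepsilon)$ is within $\theta$ of $z$.

The gaps between sample points inside an interval tend to zero. So $A_k(S)$ separates $[z-2\theta/3,z-\theta/3]$ from $[z+\theta/3,z+2\theta/3]$, while $A_k(S^\varepsilon)$ puts them together. The Hamming distance is then at least $2(\theta\min_jf_j/3)^2$.

*Part 2.* The case $K=1$ is trivial. For $K\ge2$ we have $w\le1/2$, so $g>\sqrt2\,\ell$. Complete and average linkage therefore finish all merges inside the intervals first. For Ward's method, (8) is impossible, so $A$ is the whole sample of its interval. With probability $1-o(1)$, the first merge across a gap thus costs at least $(1-o(1))wmg^2/2$. A merge inside an interval costs at most $(1+o(1))m\ell^2/4$, so no such merge is left at that time.

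Hence, with probability $1-o(1)$, both $A_K(S)$ and $A_K(S^\varepsilon)$ divide the support of $P$ into its $K$ intervals. □

Under the hypothesis of part 2, fix $k_{\max}\ge K$ and a sufficiently small threshold $\tau>0$. For each $\varepsilon$ and all large $m$, the largest $k\le k_{\max}$ with $\mathit{stab}_\varepsilon(A_k,P,m)\le\tau$ is $K$. Values below $K$ may also be stable.

### 6.1 Two examples revisited

On the uniform distribution over $[0,1]$, the $k$-means risk has a unique minimizer for each $k$, so exact $k$-means is always stable. Ward's method minimizes the same risk greedily. By Theorem 19 it is stable only for $k=1$.

Now take uniform distributions on $[0,4]$ and $[12,16]$, with weights $0.49$ and $0.51$. Ben-David et al. (2006) point out that unequal weights break the symmetry and make $3$-means stable. Here the gap is $8>4/\sqrt{0.49}$. So all three linkage algorithms are stable for $k=2$ and unstable for every $k\ge3$, however small $\varepsilon$ is.

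## 7 Conclusions

The link between stability and unique minimizers belongs to global risk minimization. For three classical linkage algorithms on the line, no boundary inside a region of constant positive density survives an arbitrarily small fixed level of our perturbation. On well separated mixtures of uniform distributions, this makes the true number of clusters the largest stable one. The irreversibility of greedy merging, usually seen as a weakness, is what makes stability informative here.

Several questions remain open. We use the redrawing inside cells only to reduce to polynomials in the cell counts, where (3) holds, and we expect that subsampling alone is enough. Our proof of noise sensitivity uses translation invariance, and so does not cover varying densities. Finally, Theorem 13 relies on the order of the line. Its analogue in higher dimensions is the main missing step towards a general account of why stability works for hierarchical clustering.
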